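# The Optimal Diversity of Channel-Blind Distributed Quantization and Fusion for PSK in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kandelusy, Brinton and Kim proposed a federated learning uplink in which K nodes quantize a PSK signal without knowing their channels and a server fuses the results. We determine how far the diversity order of this uplink can be improved by redesigning the quantizers. We assume uncoded regular M-PSK with M a power of two, i.i.d. Rayleigh fading known at the server, symbol-by-symbol b-bit quantizers, and error-free forwarding. The optimal diversity order equals the value of a finite recoloring problem. As K grows, its value per node tends to 1/(2 log₂M) for one bit, and to 3M/(6M−8) for two bits and M ≥ 4. For 8-PSK with two bits, where the original design has an error floor, it is exactly ⌊6K/5⌋/2 for every K other than 1 and 5. For each fixed b, the limiting value per node tends to 1−2^{1−b} as M grows. In this limit, lacking channel knowledge costs each node one bit relative to coded distributed diversity.**

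***Index Terms*—Distributed quantization and fusion, diversity order, converse bounds, Kneser's theorem, federated learning.**

## I. Introduction

Distributed reception lets many simple devices act as one receiver. Kandelusy, Brinton and Kim [1] use it to deliver model updates to a federated learning (FL) server. Following [2], each node forwards the signs of the real and imaginary parts of its observation, so it needs no channel state information (CSI). They attribute the resulting improvement in bit error rate (BER), simulated with 8-PSK, to diversity gain.

The diversity of the uniform b-bit phase quantizer is well understood. The single-antenna case was solved in [3], and a transmit-side analogue in [4]. For K receive branches with maximum ratio combining, [5, Cor. 1] gives diversity 0, K/2 or K according as 2^b is below, equal to or above M. Correlated fading was treated in [6], and thresholds for phase-synchronized PAM were optimized in [7]. When the nodes do know their channels, coded distributed diversity [8], which builds on [9], attains the minimum distance of any 2^b-ary code of length K with M words.

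These results leave open what the best channel-blind nodes can achieve, and we know of no converse covering all their quantizers. Under the assumptions of Section III-B, our contributions are the following:

- **Characterization:** We find the optimal diversity order over all channel-blind quantizers, including randomized, non-identical and SNR-dependent ones, as a finite max-min problem.
- **Evaluation:** We solve this problem for b = 1 and b = log₂M, and find the exact diversity per node for b = 2. For the other b ≤ log₂M we determine the diversity per node within a factor 3M/(3M−4). With two bits, the diversity per node rises from the 1/2 of [5] to 3/4 for QPSK, and from 0 to 3/5 for 8-PSK. Neither value can be improved.
- **Role of amplitude:** The received amplitude is independent of the symbol, yet our optimal two-bit design uses it. We prove that fixed quantizers with finitely many angular sectors have strictly smaller diversity per node.

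We borrow several ideas. Assigning different rules to the nodes as coordinates of a code is from [8], [9]. Disconnected quantization cells appear in [10], and polynomial processing before one-bit conversion in [11]. Walks between colorings are standard in graph theory [12]. Our converse combines Kneser's theorem [13] with a weighted form of Plotkin's averaging argument.

## II. System Model

### A. Federated Machine Learning

In [1], each client sends its quantized gradient through its own cluster of nodes. The uplink enters the convergence bound [1, (25)] through the gradient error caused by wrong bits and through the participation probabilities. We study the corresponding link quantities for one cluster: its error rate and its probability of exclusion. We make no claim about the training loss itself.

### B. Distributed quantized transmission and fusion

Let $M=2^m$, $L=2^b$ with $1\le b\le m$, and $\omega^\tau=e^{2\pi \mathrm j\tau/M}$. The client sends a uniform symbol $s\in\mathbb Z_M$. Node $k$ observes

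$$y_k=\omega^s z_k+\xi_k,\qquad z_k=\sqrt\gamma\,h_k, \tag{1}$$

where $h_k$ is its channel and $\xi_k$ is noise. It forwards $u_k=Q_k(y_k)\in\{0,\dots,L-1\}$.

Let $P^*(\gamma)$ be the infimum of the average symbol error probability over all quantizers and fusion rules. The *optimal diversity order* is $\lim_{\gamma\to\infty}-\ln P^*(\gamma)/\ln\gamma$, with $M,L,K$ fixed. Under any labeling, the BER is within a factor $m$ of the symbol error probability, so it has the same exponent.

*Illustrative example:* The quantizer of [1] reports the quadrant of $y_k$. With 8-PSK, $z_k$ and $\omega z_k$ share a quadrant with probability $1/2$. Two adjacent symbols therefore have the same noiseless outputs at all nodes with probability $2^{-K}$. This produces an error floor, as in [3], [5].

### C. Participation control

As in [1], a cluster is excluded when its BER, conditioned on the channels, exceeds a threshold $\epsilon_{th}$.

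## III. Diversity Analysis

### A. Preliminaries

*1) Patterns:* A *coloring* is a map $c:\mathbb Z_M\to\{0,\dots,L-1\}$. Write

$$D(c)=\{s-s':c(s)=c(s')\},\qquad (\sigma c)(s)=c(s+1).$$

A *pattern* is a pair of symmetric sets $T\subseteq S\subseteq\mathbb Z_M$ for which there is a walk of colorings $c_0,\dots,c_n=\sigma c_0$, $n\ge1$, such that:

- consecutive colorings differ at no more than one symbol;
- $D(c_0)\subseteq T$, and $D(c_i)\subseteq S$ for every $i$.

Its *weight* $w(v)$ is $0$ on $T$, $1/2$ on $S\setminus T$, and $1$ outside $S$. Define

$$d^*(K)=\max_{w_1,\dots,w_K}\ \min_{v\ne0}\ \sum_{k=1}^K w_k(v), \tag{2}$$

where each $w_k$ is the weight of a pattern.

Call $c,c'$ *$S$-compatible* if $s-s'\in S$ whenever $\{c(s),c'(s)\}$ meets $\{c(s'),c'(s')\}$. In that case, changing $c$ into $c'$ one symbol at a time keeps $D\subseteq S$.

**Lemma 1:** For $t\not\equiv0\pmod L$, the sets $T=L\mathbb Z_M$ and $S=T+\{0,\pm t\}$ form a pattern.

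*Proof:* Let $c_0(s)=s\bmod L$, so that $\sigma c_0=\pi\circ c_0$ for a permutation $\pi$ of the colors. Move the class of $t$, symbol by symbol, to color $0$. The result $c'$ has $D(c')=S$ and an unused color. Moving a class to an unused color creates no new coincidences, and such moves generate every relabeling of the classes. Hence we can reach $\pi\circ c'$. Undoing the merger gives $\pi\circ c_0$. ∎

*2) Difference sets:* The stabilizer of a set $X$ is $\{g:X+g=X\}$, and $X$ is *aperiodic* if its stabilizer is trivial. Kneser's theorem [13] implies that a nonempty subset $A$ of a finite abelian group satisfies

$$|A-A|\ge2|A+H|-|H|,$$

where $H$ is the stabilizer of $A-A$.

**Lemma 2:** Let $G$ be cyclic, with $|G|$ and $N$ powers of two, and let $A,B\subseteq G$.

(a) If $|A|>N$, then $|A-A|\ge2N$, with equality only if $A-A$ is the subgroup of order $2N$.

(b) If $|B|=N$ and $B$ is aperiodic, then $|B-B|\ge2N-1$.

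*Proof:* (a) If $|H|\le N$, then $|H|$ divides $N$. Thus $|A+H|\ge N+|H|$, and $|A-A|\ge2N+|H|$. Otherwise $|H|\ge2N$, and $H\subseteq A-A$.

(b) Let $H$ be the stabilizer of $B-B$. If it is trivial, apply Kneser's theorem. Otherwise $|B+H|>N$, and (a) applies to $B+H$, whose difference set is $B-B$. ∎

Call the elements of $2G$ *even*, and put $\nu(X)=|X|+|X\cap2G|$.

**Lemma 3:** In the setting of Lemma 2, suppose $|G|\ge4N$.

(a) If $|A|>N$, then $\nu(A-A)\ge3N+1$.

(b) If $|B|=N$ and $A=B\cup\{x\}$ with $x\notin B$, then

$$\nu(B-B)+\nu(A-A)\ge6N.$$

Moreover, $|B-B|+|A-A|\ge4N$ unless $A-A$ is the subgroup of order $2N$.

*Proof:* (a) The set $A-A$ has at least $N$ even elements. This is trivial for $N=1$. For $N\ge2$, apply Lemma 2(a), with $N/2$ in place of $N$, to the larger parity class of $A$. If $|A-A|>2N$, we are done. Otherwise $A-A$ is the subgroup of order $2N$, which lies in $2G$, and $\nu(A-A)=4N$.

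(b) Let $J$ be the stabilizer of $B$. Its order divides $N$, so $J\subseteq2G$. Both $B-B$ and $A-A=(B-B)\cup(x-B)\cup(B-x)$ are unions of cosets of $J$. Passing to $G/J$ divides $N$ and all the counts in the statement by $|J|$, and keeps $x$ outside $B$. We may therefore assume that $B$ is aperiodic. The second claim then follows from Lemma 2.

If $N=1$, then $\nu(B-B)=2$, and (a) proves the first claim. Let $N\ge2$. If a parity class of $B$ has more than $N/2$ elements, then $B-B$ has at least $N$ even elements. Otherwise both classes have $N/2$ elements. One of them is aperiodic, because every nontrivial subgroup of $G$ contains the element of order two. Lemma 2(b) then gives $N-1$ even differences. In both cases,

$$\nu(B-B)\ge(2N-1)+(N-1)=3N-2.$$

Finally, $\nu(A-A)$ is even, since the odd differences come in distinct pairs $\pm v$. As $N$ is even, (a) improves to $\nu(A-A)\ge3N+2$. ∎

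### B. Assumptions

**Assumption 1:** The variables $h_k$ and $\xi_k$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of $s$.

**Assumption 2:** Each $Q_k$ is a measurable, possibly randomized, function of the single sample $y_k$. It may depend on $k$ and $\gamma$, but not on the channels. The nodes randomize independently.

**Assumption 3:** The server knows the channels and the quantizers, and receives every $u_k$ without error.

### C. Diversity Bound

Put $\kappa=e^{-8}/L^2$ and $\beta=1/(10M^2)$. For a quantizer $Q$, let $f_u(z)=\Pr[Q(z+\xi)=u]$ and

$$E_v=\Big\{z:\sum_u\min\{f_u(z),f_u(\omega^vz)\}\ge\kappa\Big\}.$$

On these channels, the node cannot reliably separate the symbols $0$ and $v$. Probabilities of subsets of $\mathbb C$ refer to $z\sim\mathcal{CN}(0,\gamma)$.

**Lemma 4:** For every $\gamma\ge1$ and every quantizer, there is a pattern with $\Pr[E_v]\ge\beta\gamma^{-w(v)}$ for all $v$.

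*Proof:* Let $p_z$ be the density of $\mathcal{CN}(z,1)$. By Cauchy–Schwarz,

$$f_u(z)^2\le f_u(z')\int p_z^2/p_{z'}=f_u(z')\,e^{2|z-z'|^2}.$$

Let $\varphi(z)$ be a most likely output at $z$, so that $f_{\varphi(z)}(z)\ge1/L$. Then

$$f_{\varphi(z)}(z')\ge\kappa\quad\text{whenever } |z-z'|\le2. \tag{3}$$

In particular, $E_v$ contains the unit disc, so $\Pr[E_v]\ge1-e^{-1/\gamma}\ge\beta/\gamma$. Define

$$T=\{v:\Pr[E_v]\ge\beta\},\qquad S=\{v:\Pr[E_v]\ge\beta\gamma^{-1/2}\}.$$

These sets are symmetric because $E_{-v}=\omega^vE_v$. It remains to construct a walk.

Let $n=\lceil2\sqrt\gamma\rceil$ and $z^{(i)}=\omega^{i/n}z$ for $0\le i\le n$. Call $z$ *bad* if either of the following holds:

- $\omega^sz\in E_v$ for some $s$ and some $v\notin T$;
- $\omega^sz^{(i)}\in E_v$ for some $s,i$ and some $v\notin S$.

By rotation invariance, $z$ is bad with probability at most

$$M^2\beta\,\big(1+(n+1)\gamma^{-1/2}\big)\le5M^2\beta=1/2.$$

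Since $\Pr[|z|\le\sqrt\gamma]=1-1/e>1/2$, some $z$ with $|z|\le\sqrt\gamma$ is not bad. For this $z$, we have $|z^{(i+1)}-z^{(i)}|\le\pi/M\le2$.

Set $c_i(s)=\varphi(\omega^sz^{(i)})$, so that $c_n=\sigma c_0$. If $c_i(s)=c_l(s')$ with $|i-l|\le1$, then (3) gives $\omega^sz^{(i)}\in E_{s'-s}$. Hence $s'-s\in S$, and $s'-s\in T$ when $i=l=0$. Thus $D(c_0)\subseteq T$ and consecutive colorings are $S$-compatible. Interpolating between them gives the walk. ∎

For achievability, let $U(z)$ be the open disc of radius $\rho\ge1$ around $z$. For a deterministic quantizer, put

$$F_v=\{z:Q(y)=Q(\omega^vy')\text{ for some }y,y'\in U(z)\}.$$

**Lemma 5:** For every pattern and every $\rho\ge1$, there is a deterministic quantizer with $\Pr[F_v]\le C\rho^2\gamma^{-w(v)}$ for all $v\ne0$ and $\gamma\ge1$. The constant $C$ depends only on the pattern.

*Proof:* We use shifts of $c_0$ on most of the plane and carry out the walk inside narrow strips. Extend the walk to all $i\in\mathbb Z$ by $c_{i+n}=\sigma c_i$. Let $\lambda=2M\rho$. For $y=r\omega^\tau$ with $r>0$, define

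$$\psi=n\lfloor\tau\rfloor+\min\Big\{n,\frac{r(\tau-\lfloor\tau\rfloor)}{\lambda}\Big\},\qquad Q(y)=c_{\lfloor\psi\rfloor}(0), \tag{4}$$

and choose $Q(0)$ arbitrarily. Adding $1$ to $\tau$ adds $n$ to $\psi$. Hence $Q$ is well defined, and $Q(\omega^vy)=c_{\lfloor\psi\rfloor}(v)$.

For $r>n\lambda$, each local branch of $\psi$ is continuous and piecewise smooth. Its Euclidean gradient has norm at most $(1+M/(2\pi))/\lambda\le1/(2\rho)$. So if $|z|\ge n\lambda+\rho$, any two values of $\psi$ on $U(z)$ differ by less than $1$.

If such a $z$ lies in $F_v$, then $c_i(0)=c_l(v)$ for some $|i-l|\le1$. These two colorings agree at $0$ or at $v$, so $v\in D(c_i)\cup D(c_l)\subseteq S$. For $v\notin S$, the set $F_v$ therefore lies in a disc of radius $O(\rho)$ and has probability $O(\rho^2/\gamma)$.

Suppose in addition that $U(z)$ misses the strips $\{r(\tau-\lfloor\tau\rfloor)<n\lambda\}$. Then $\psi$ is a constant multiple of $n$ on $U(z)$. Hence $c_i=c_l$ is a shift of $c_0$, and $v\in T$. For $v\notin T$, the set $F_v$ therefore lies within distance $O(\rho)$ of $M$ rays and has probability $O(\rho/\sqrt\gamma)$. For $v\in T$ the claim is trivial. ∎

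**Theorem 1:** Under Assumptions 1–3, there is $C=C(M,L,K)$ such that, for all $\gamma\ge3$,

$$\frac{(\beta\kappa)^K}{M}\,\gamma^{-d^*(K)}\le P^*(\gamma)\le C(\ln\gamma)^K\gamma^{-d^*(K)}. \tag{5}$$

Thus $d^*(K)$ is the optimal diversity order. For each fixed $0<\epsilon_{th}<\kappa^K/(mM)$, the least possible exclusion probability is also $\gamma^{-d^*(K)+o(1)}$.

*Proof:* Apply Lemma 4 at each node, and choose $v\ne0$ with $\sum_kw_k(v)\le d^*(K)$. With probability at least $\beta^K\gamma^{-d^*(K)}$, every $z_k$ lies in the set $E_v$ of its node. On this event, the output laws under $s=0$ and $s=v$ have overlap

$$\sum_{u_1,\dots,u_K}\min\Big\{\prod_kf_{k,u_k}(z_k),\ \prod_kf_{k,u_k}(\omega^vz_k)\Big\}\ge\kappa^K,$$

because a minimum of products is at least the product of the minima. Every fusion rule then has conditional symbol error probability at least $\kappa^K/M$. This proves both lower bounds.

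For the upper bound, take optimal patterns in (2) and apply Lemma 5 with $\rho^2=K\ln\gamma$. The server outputs any $s'$ such that $u_k\in Q_k(U(\omega^{s'}z_k))$ for all $k$, and guesses if there is none. Except with probability $K\gamma^{-K}$, all $|\xi_k|<\rho$. In that case the true symbol $s$ qualifies, and $s+v$ qualifies only if every $\omega^sz_k$ lies in the set $F_v$ of its node. Independence and a union bound over $v$ give (5). Markov's inequality gives the upper bound on exclusion. ∎

The lower bound is uniform over quantizers, so shared randomness independent of the channels cannot improve it. The proof also shows that identical quantizers always have an error floor when $b<m$, since their common set $T$ contains a nonzero element.

### D. Evaluation of the Bound

A *sector quantizer* is deterministic, independent of $\gamma$, and constant on each of finitely many angular sectors. Each boundary ray is assigned to an adjacent sector, and a cell may comprise several sectors. Put $v\in T_Q$ if some cell overlaps its rotation by $\omega^v$ in a positive angle. Put $v\in S_Q$ if the closures of some cell and its rotation share a ray.

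**Lemma 6:** The pair $(T_Q,S_Q)$ is a pattern. With optimal fusion, sector quantizers with weights $w_1,\dots,w_K$ have diversity order $\min_{v\ne0}\sum_kw_k(v)$.

*Proof:* Let $\tau$ run over a generic interval of length one, skipping the finitely many breakpoints. The colorings $s\mapsto Q(\omega^{s+\tau})$ lead from some $c_0$ to $\sigma c_0$. Each has $D\subseteq T_Q$, and consecutive ones are $S_Q$-compatible. This proves the first claim.

For $v\notin S_Q$, each cell is at a positive angle from its rotation, so $F_v$ lies within $O(\rho)$ of the origin. For $v\notin T_Q$, it lies within $\rho$ of finitely many rays. Thus the bound of Lemma 5 holds for $Q$.

Conversely, $f_u$ is bounded below within distance $1$ of cell $u$. The overlap defining $E_v$ is therefore bounded below on a sector if $v\in T_Q$, on a strip along a ray if $v\in S_Q$, and always on the unit disc. Thus the bound of Lemma 4 holds for this pattern, with constants depending on $Q$. The proof of Theorem 1 now applies. ∎

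For an integer $a\ge1$, the *power quantizer* is $y\mapsto\lfloor La\arg(y)/(2\pi)\rfloor\bmod L$. For $L=4$, it is the quantizer of [1] applied to $y^a$. With $\|\cdot\|$ denoting distance to the nearest integer, its weight is

$$w^{(a)}(v)=\begin{cases}0,&\|av/M\|<1/L,\\ 1/2,&\|av/M\|=1/L,\\ 1,&\|av/M\|>1/L.\end{cases} \tag{6}$$

**Theorem 2:** Under Assumptions 1–3, with $1\le b\le m$, the optimal diversity order satisfies the following.

(i) If $b=1$, then $d^*(K)=\frac12\lfloor K/m\rfloor$.

(ii) If $b=m$, then $d^*(K)=K-\frac12\lceil2K/M\rceil$.

(iii) If $b\ge2$, then

$$\Big(1-\frac2L\Big)K-\sqrt{\frac{K\ln M}{2}}\ \le\ d^*(K)\ \le\ \Big(1-\frac2L\Big)\frac{3M}{3M-4}\,K. \tag{7}$$

(iv) If $b=2$, the upper bound in (7) is attained whenever $3M-4$ divides $K$. Hence $d^*(K)/K\to3M/(6M-8)$.

*Proof:* Since $\sigma c_0=c_0$ only for constant $c_0$, every walk from a nonconstant coloring changes some symbol.

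(i) Suppose $v\notin S$. Then $s$ and $s+v$ have different colors throughout the walk. So $c_0$ is nonconstant, yet with two colors no single symbol can change. This contradiction shows that $w\le1/2$.

If $2^i\notin T$, then $c_0$ has period $2^{i+1}$, so $2^l\in T$ for all $l>i$. Each node therefore contributes to at most one of the $m$ differences $1,2,4,\dots,M/2$. This gives the upper bound.

By (6), the power $a=2^{m-1-i}$ gives weight $1/2$ to all odd multiples of $2^i$. Using each of these $m$ powers at least $\lfloor K/m\rfloor$ times attains the bound.

(ii) Two bijections cannot differ at exactly one symbol, so $S\ne\{0\}$. Each node thus loses at least $1/2$ on one of the $M/2$ classes $\{\pm v\}$, $v\ne0$. Some class suffers this loss at $\lceil2K/M\rceil$ or more nodes. Lemma 1 gives a pattern that loses exactly $1/2$ on any chosen class and nothing on the others. Spreading these choices evenly attains the bound.

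(iii) Let $N=M/L$. We claim that every pattern satisfies

$$\nu(T)+\nu(S)\ge6N. \tag{8}$$

If a color class of $c_0$ has more than $N$ elements, this follows from Lemma 3(a) and $T\subseteq S$. Otherwise all classes have exactly $N$ elements. The first change in the walk adds a symbol $x$ to some class $B$, and Lemma 3(b) gives (8).

Give even differences multiplicity $\mu(v)=2$ and odd differences multiplicity $\mu(v)=1$. By (8),

$$\sum_{v\ne0}\mu(v)w(v)=\frac{3M}2-\frac{\nu(T)+\nu(S)}2\le\frac{3M}2\Big(1-\frac2L\Big). \tag{9}$$

Summing over the nodes and dividing by $\sum_{v\ne0}\mu(v)=3M/2-2$ gives the upper bound.

For the lower bound, choose $a$ uniformly among the odd residues modulo $M$. If $v\neq0$ has order $o$, then $av/M$ is uniform on the odd multiples of $1/o$ modulo one. By (6):

- if $o<L$, the weight is always $1$;
- if $o=L$, it is $1/2$ with probability $4/L$, and otherwise $1$;
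- if $o>L$, it is $0$ with probability $2/L$, and otherwise $1$.

Its mean is thus at least $1-2/L$. Choose the $K$ powers independently. By Hoeffding's inequality, a given $v$ falls below the lower bound in (7) with probability at most $1/M$. Some choice therefore works for all $M-1$ differences.

(iv) Let $L=4$. Adding $1/2$ to $av/M$ replaces the weight $w$ in (6) by $1-w$. For $v\ne0$, the values $av/M$, $a\in\mathbb Z_M$, are equidistributed on a subgroup containing $1/2$. The term $a=0$ has weight zero, so

$$\sum_{a=1}^{M-1}w^{(a)}(v)=M/2\qquad(v\ne0). \tag{10}$$

Three copies of each power thus give diversity $3M/2$ with $3M-3$ nodes.

One node can be saved. Let $\tilde w$ be the weight from Lemma 1 with $t=2$. Listing values at $v\equiv1,2,3,0\pmod4$,

$$w^{(M/2)}=(1,0,1,0),\quad w^{(M/4)}=(\tfrac12,1,\tfrac12,0),\quad\tilde w=(1,\tfrac12,1,0).$$

Hence $3w^{(M/2)}+2w^{(M/4)}=4\tilde w$, and five nodes can be replaced by four. This gives diversity $3M/2$ with $3M-4$ nodes, matching (7). Repeating the design, and ignoring leftover nodes, completes the proof. ∎

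For comparison, consider nodes that know their channels and send $b-1$ bits using the scheme of [8]. By random coding and Plotkin's bound, their best diversity per node, as $K\to\infty$, lies between $1-2/L$ and $(1-2/L)M/(M-1)$. As $M\to\infty$, this has the same limit as (7). In this sense, channel blindness costs one bit.

The saving in (iv) uses the strips in (4), whose angular width depends on the amplitude. Sector quantizers cannot reproduce it.

**Theorem 3:** Under Assumptions 1–3, with $b=2\le m$, any $K$ sector quantizers have diversity order at most $MK/(2M-2)$. This is attained when $M-1$ divides $K$.

*Proof:* Attainment follows from (10) and Lemma 6. For the converse, let $N=M/4$. It suffices to show that $|T_Q|+|S_Q|\ge4N$, since then $\sum_{v\ne0}w(v)\le M/2$ at every node.

Suppose otherwise, so that $|T_Q|<2N$. By Lemma 2(a), every class of every coloring $s\mapsto Q(\omega^{s+\tau})$ in the proof of Lemma 6 has exactly $N$ elements.

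Follow one class from its initial value $B_0$ to its final value $B_0-1\ne B_0$. Whenever its current value $B$ gains an element $x$, we have $B-B\subseteq T_Q$, and the difference set of $B\cup\{x\}$ lies in $S_Q$. By Lemma 3(b), that difference set is the subgroup $H$ of order $2N$. So at every change, the old and new classes lie in one coset of $H$. It follows that $B_0$ and $B_0-1$ lie in one coset. This forces $1\in H$, although $H$ is proper. ∎

## IV. The 8-PSK Uplink

We now evaluate the configuration simulated in [1] for every number of nodes.

**Corollary 1:** Under Assumptions 1–3, with $M=8$ and $b=2$,

$$d^*(K)=\tfrac12\lfloor6K/5\rfloor\quad(K\ne1,5),\qquad d^*(1)=0,\qquad d^*(5)=\tfrac52.$$

*Proof:* Since $2d^*(K)$ is an integer, (7) gives $2d^*(K)\le\lfloor6K/5\rfloor$. Record a pattern by its doubled weights $(W_1,W_2,W_3,W_4)$ at $v=1,2,3,4$. The following are available.

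| Name | Construction | Doubled weights |
|---|---|---|
| **P** | two nodes, powers 1 and 3 | (2, 2, 2, 4) |
| **B** | power 2 | (1, 2, 1, 0) |
| **C** | Lemma 1 with $t=2$ | (2, 1, 2, 0) |
| **R** | $T=\{0,\pm1\}$, $S=\mathbb Z_8\setminus\{\pm2\}$ | (0, 2, 1, 1) |
| **R′** | $T=\{0,\pm3\}$, the same $S$ | (1, 2, 0, 1) |

For **R** and **R′**, start from $\lfloor s/2\rfloor$ and $\lfloor(3s\bmod8)/2\rfloor$, respectively. The colorings with $D\subseteq S$ are the proper 4-colorings of the 2-regular graph $s\sim s\pm2$. Any two are joined by a walk, by a standard argument (see [12]). Give the vertices their target colors in turn, first moving each conflicting neighbor to a color used by neither it nor its two neighbors. Finished vertices never conflict, because the target is proper.

The next designs attain $\lfloor6K/5\rfloor$.

| $K$ | Design | Smallest entry |
|---|---|---|
| 2 | **P** | 2 |
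| 3 | **P** + **C** | 3 |
| 6 | 2**P** + **B** + **C** | 7 |
| 7 | 2**P** + **B** + 2**C** | 8 |
| 10 | 3**P** + 2**B** + 2**C** | 12 |
| 11 | 3**P** + **B** + 3**C** + **R** | 13 |
| 15 | 4**P** + **B** + 4**C** + **R** + **R′** | 18 |

Adding **P** covers $K=4,8,9$. Adding copies of the ten-node design then covers all remaining $K\ne1,5$. Every pattern has a zero entry because $L<M$, so $d^*(1)=0$.

For $K=5$, the design 2**P** + **C** gives $5/2$. By (9), diversity $3$ would require $W_1+2W_2+W_3+W_4=6$ at each node, with every coordinate summing to $6$ over the nodes.

Every walk contains a color class with at least three symbols. If a triple in $\mathbb Z_8$ avoids the difference $\pm2$, it has the differences $\pm1,\pm3,4$. Otherwise it has $\pm2$ and some further nonzero difference. So $W_2=2$ forces $W_1,W_3,W_4\le1$, and $(2,0,2,2)$ is impossible. As some entry is zero, each node is of one of two types:

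- $W_2=1$, and the other entries are a permutation of $(0,2,2)$;
- $W_2=2$, and the other entries are a permutation of $(0,1,1)$.

Since the five values of $W_2$ sum to $6$, exactly one node is of the second type. Two coordinates then have odd sums, a contradiction. ∎

In particular, two nodes already remove the error floor: one quantizes its sample as in [1], and the other cubes its sample first. For large $K$, the diversity per node with 8-PSK and two bits compares as follows.

| Nodes | Diversity per node |
|---|---|
| Identical channel-blind quantizers, including [1] | 0 |
| Best sector quantizers | 4/7 |
| Best channel-blind quantizers | 3/5 |
| Channel-aware scheme of [8] with the best code | 6/7 |

The last entry is Plotkin's bound, attained by the seven quotient maps of $\mathbb F_2^3$ by its subgroups of order two.

## V. Conclusion

For uncoded regular $2^m$-PSK in i.i.d. Rayleigh fading, we characterized the best diversity order of symbol-by-symbol channel-blind quantization with fusion at a server that knows the channels. At the same two bits per node, the 8-PSK uplink of [1] can be improved from an error floor to diversity $3/5$ per node, and no further. These results concern high-SNR exponents, and we have not optimized performance at moderate SNR. A closed form for (2) when $3\le b<m$ remains open.
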